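# The Linear-Time Threshold of Learning-Augmented $k$-means in Algebraic Computation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the learning-augmented $k$-means problem, $m$ points in $\mathbb R^d$ come with predicted labels of error rate $\alpha<1/2$. Huang et al. (2025) removed sorting from the known $(1+O(\alpha))$-approximation algorithms and asked for better ratios in linear time. We determine the best such ratio for randomized algebraic computation trees: for every fixed $\alpha\in(0,1/2)$, it is $1/(1-2\alpha)$. The coordinate-wise trimmed mean attains this ratio in time $O(md)$. Our main result is an unconditional lower bound in this model: every smaller constant ratio requires time $\Omega(m\log m)$, on instances with $d=1$, $k=\Theta(m)$ and unrestricted aspect ratio. It holds for every constant success probability, and the algorithm only has to output an unordered set of centers. On the line the bound is tight, since time $O(m\log m)$ suffices for every constant ratio above $1$. We also give a conditional bound outside the algebraic model. For sufficiently small $\alpha$, a ratio $1+(2-\eta)\alpha$ in time $m^{1+o(1)}\mathrm{poly}(d)$ would solve the light bulb problem in almost linear time for some constant correlation below $1$.

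## 1 INTRODUCTION

Given points in $\mathbb R^d$, the $k$-means problem asks for $k$ centers that minimize the total squared distance from the points to their nearest centers. It is NP-hard to approximate within a factor of $1.07$ (Cohen-Addad & Karthik, 2019). To get past this barrier, Ergun et al. (2021) gave the algorithm a predicted partition in which each cluster has at most an $\alpha$ fraction of false positives and false negatives.

Under restrictions on $\alpha$ and on the cluster sizes, Ergun et al. obtained the ratio $1+20\alpha$. Nguyen et al. (2022) improved it to $1+5\alpha+O(\alpha^2)$ and covered all $\alpha<1/2$. Both algorithms sort each coordinate and take time $O(md\log m)$. Huang et al. (2025) identified sorting as the bottleneck and replaced it by sampling, with almost the same ratio. Cheng et al. (2026) developed the sampling approach further, mainly for $k$-median. Huang et al. closed by asking for better ratios in linear time.

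To our knowledge, no earlier lower bound addresses this question. The bound of Ergun et al. concerns the number of predictor queries, whereas here all labels are known. The lower bound for sorting only applies to algorithms that choose to sort.

There are general methods for proving $\Omega(n\log n)$ bounds for deterministic algebraic computation (Ben-Or, 1983) and for randomized algebraic computation (Grigoriev et al., 1996; Grigoriev & Karpinski, 1997; Grigoriev, 1999). These treat exact decision problems, and our problem differs in two ways. First, an approximation algorithm may be wrong about a constant fraction of the clusters. Second, it may return the centers in any order, so even matching its output to the input clusters can cost as much as sorting.

### 1.1 OUR CONTRIBUTION

We show that, in algebraic computation trees, the cost of sorting can be avoided exactly down to the ratio $1/(1-2\alpha)$. The upper bound is a short analysis of the classical trimmed mean (Theorem 1). The main contribution is the matching lower bound (Theorem 3). It does not assume that the algorithm treats the predicted clusters separately, and it charges every point only to its nearest output center. It holds on the line, where the problem is solvable exactly in polynomial time. Together with Theorem 2, it shows that the best constant ratio on the line drops from $1/(1-2\alpha)$ to $1+\epsilon$ at time $\Theta(m\log m)$.

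Theorem 3 has three limitations. Its model has no floor function, its instances have very large aspect ratio, and it does not exclude logarithmic factors such as those in the running times of Huang et al. Theorem 4 removes all three for small $\alpha$ and to first order in $\alpha$, assuming hardness of the light bulb problem. Table 1 compares the results.

Table 1: Results for learning-augmented $k$-means. In the last four rows, $\alpha,\epsilon,\eta$ are constants.

| Method or bound | Ratio | Conditions | Time |
|---|---|---|---|
| Nguyen et al. (2022) | $1+\frac{\alpha}{1-\alpha}+\frac{4\alpha}{(1-2\alpha)(1-\alpha)}$ | $\alpha<1/2$ | $O(md\log m)$ |
| Fast-Sampling (Huang et al., 2025) | $1+\frac{\alpha}{1-\alpha}+\frac{4\alpha+\alpha\epsilon}{(1-2\alpha)(1-\alpha)}$ | $\alpha<1/2$ | $O(\epsilon^{-1}md\log(kd))$ |
| Fast-Estimation (Huang et al., 2025) | $1+\frac{\alpha}{1-\alpha}+\frac{13\alpha-15\alpha^2}{(1-3\alpha-\epsilon)(1-2\alpha-\epsilon)}$ | $0<\alpha<1/3-\epsilon$, bounded aspect ratio | $O(md)+\tilde O(\epsilon^{-5}kd/\alpha)$ |
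| Theorem 1 | $\frac1{1-2\alpha}$ | $\alpha<1/2$ | $O(md)$ |
| Theorem 2 | $1+\epsilon$ | $\alpha<1/2$, $d=1$ | $O(m\log m)$ |
| **Theorem 3** | $\frac1{1-2\alpha}-\epsilon$ | $0<\alpha<1/2$, algebraic trees, $k=\Theta(m)$ | $\Omega(m\log m)$ |
| Theorem 4 | $1+(2-\eta)\alpha$ | small $\alpha$, light bulb hardness | not $m^{1+o(1)}\mathrm{poly}(d)$ |

## 2 PRELIMINARIES

Datasets are multisets. We write $\delta^2(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2$, denote the mean of $X$ by $\overline X$, and let $[t]=\{1,\dots,t\}$.

**Learning-Augmented $k$-means Problem.** The input is a dataset $P\subset\mathbb R^d$ of size $m$, a number $\alpha$, and a partition $P_1,\dots,P_k$ of $P$. It is promised that an optimal partition $P_1^*,\dots,P_k^*$, of cost $\mathrm{OPT}$, satisfies
$$|P_i\cap P_i^*|\ge(1-\alpha)\max\{|P_i|,|P_i^*|\}\quad\text{for all } i\in[k].$$
A set $C$ of at most $k$ centers has ratio $\varrho$ if $\delta^2(P,C)\le\varrho\cdot\mathrm{OPT}$.

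**Model of Computation.** An *algebraic computation tree* applies $+,-,\times,\div$ to input coordinates, real constants and earlier results. It branches on signs, and at a leaf it outputs some of the computed values. It never divides by zero. A randomized algorithm with time $T$ is a distribution over trees of depth at most $T$, which may depend on $m,d,\alpha$ and the labels. This covers real RAM algorithms that use arithmetic, comparisons and random sampling.

By storing numerators and denominators separately, we may assume the following. Each root-to-leaf path is a division-free straight-line program of length $O(T)$, and each test is the sign of a polynomial. Each output is a quotient $N/D$ of computed polynomials, with $D\ne0$ on every input reaching the leaf.

We use two classical results.

- **Baur & Strassen (1983).** If a division-free program of length $s$ computes $f$, then one of length $O(s)$ computes $f$ and all its first partial derivatives.
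- **Bézout's inequality.** A system of $s$ polynomial equations of degree at most $2$ has at most $2^s$ isolated complex solutions.

The following identity is folklore.

**Lemma 1** *For every finite $X\subset\mathbb R^d$ and $c\in\mathbb R^d$, $\delta^2(X,c)=\delta^2(X,\overline X)+|X|\cdot\|c-\overline X\|^2$.*

## 3 THE TRIMMED-MEAN ALGORITHM

We begin with the algorithms that our lower bound matches. Earlier methods search each coordinate for a subset of small clustering cost. Algorithm 1 instead discards equally many values from both ends. All proofs are in the Appendix.

---
**Algorithm 1** Trimmed-Mean

**Input:** A partition $P_1,\dots,P_k$ with error rate $\alpha<1/2$.

1. For each $i\in[k]$ and $j\in[d]$, use linear-time selection (Blum et al., 1973) to discard the $\lfloor\alpha|P_i|\rfloor$ smallest and the $\lfloor\alpha|P_i|\rfloor$ largest $j$-th coordinates of $P_i$. Let $\hat c_{ij}$ be the mean of the rest.
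2. Return the centers $\hat c_i=(\hat c_{ij})_{j\in[d]}$ for $i\in[k]$.
---

**Lemma 2** *For every $i\in[k]$, $\delta^2(P_i^*,\hat c_i)\le\delta^2(P_i^*,\overline{P_i^*})/(1-2\alpha)$.*

Summing over the clusters gives the first upper bound.

**Theorem 1** *For $\alpha\in[0,1/2)$, Algorithm 1 achieves ratio $1/(1-2\alpha)$ in deterministic time $O(md)$.*

On the line, this solution can initialize the known Lagrangian method for one-dimensional $k$-means (Aggarwal et al., 1994; Grønlund et al., 2017).

**Theorem 2** *For $d=1$ and fixed $\alpha\in[0,1/2)$ and $\epsilon>0$, ratio $1+\epsilon$ can be achieved in deterministic time $O(m\log m)$.*

## 4 THE ALGEBRAIC LOWER BOUND

The general idea is to place three predicted clusters near each of $n$ sites, and to list them in unrelated orders. One optimal center at a site lies to the left or to the right, depending on a sign determined by the relative positions of the three clusters. Beating $1/(1-2\alpha)$ requires an advantage in guessing these signs.

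To show that a fast algorithm has no such advantage, we pull the three clusters slightly apart at a small random set of sites. A degree bound shows that, at most of these sites, the computation is unaffected when the clusters are pushed back together with either sign.

### 4.1 THE HARD INSTANCES

Fix $\alpha\in(0,1/2)$, $\epsilon>0$ and $p\in(0,1]$. Let $\mathcal A$ be an algorithm that achieves ratio $1/(1-2\alpha)-\epsilon\ge1$ with probability at least $p$, and let $T$ be its time on the instances below. By decreasing $\alpha$ slightly and halving $\epsilon$, we may assume that $\alpha$ is rational. Set
$$\lambda=6\alpha,\quad b=2\alpha+3\lambda,\quad \kappa=2\alpha(1-2\alpha)\epsilon,\quad b'=\frac{8\alpha}{1-2\alpha},\quad \beta=\frac{p\kappa}{4(b+b')},\quad \Lambda=\frac b\beta .$$
Note that $\beta\le1/4$. Choose $\gamma\in(0,1/10]$ with $(1-\gamma)^2>2\alpha$, an integer $H\ge\Lambda/\gamma^2$, and a positive integer $M$ with $\alpha M\in\mathbb Z$. *Mass* $\mu$ at a point means $\mu M$ copies of it. Asymptotic notation hides all these constants.

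An instance is given by a scale $\theta>0$ and positions $x_1,\dots,x_{2n}$. It has $m=\Theta(n)$ points and $k=3n$ predicted clusters:

- $A_i$, for $i\in[n]$, has mass $1-2\alpha$ at $i$ and mass $\alpha$ at each of $i-\theta$ and $i+\theta$.
- $B_v$, for $1\le v\le n$, has mass $H$ at $x_v$.
- $J_v$, for $n<v\le 2n$, has mass $\alpha$ at $x_v$ and mass $H$ at $x_v+9\theta/4$.

Costs are measured in units of $M\theta^2$.

A *configuration* consists of a map $\pi:[2n]\to[n]$ that is bijective on each half of $[2n]$, and of states $\sigma\in\{+1,-1,*\}^n$. *Site* $i$ consists of $A_i$, $B_v$ and $J_{v'}$, where $\pi(v)=\pi(v')=i$. We call $v$ and $v'$ its *indices*.

- If $\sigma_i=s\in\{\pm1\}$, the site is *closed*: $x_v=i-s\theta$ and $x_{v'}=i+s\theta$.
- If $\sigma_i=*$, the site is *open*: $x_v=i+u_v$ and $x_{v'}=i+u_{v'}$.

The small quantities are powers of a single parameter $\xi>0$:
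$$\theta=\xi^{K^{2n}},\qquad u_v=\xi^{K^{2n-v}}.\tag{1}$$
Every polynomial used below is computed by a division-free program of length $O(T+n)$. We take the integer $K=2^{O(T+n)}$ to exceed all their total degrees. We let $\xi\to0$ with $n$ fixed, so that $\theta\ll u_1\ll\dots\ll u_{2n}\ll1$, where $f\ll g$ means $f/g\to0$.

In a *random configuration*, $\pi$ is uniform. Independently, each state is $*$ with probability $\beta$ and otherwise a uniform sign.

**Lemma 3** *For all small $\xi$ and every configuration, the optimal partition is unique and the promise holds. If $z$ sites are open, then $\mathrm{OPT}\le2\alpha(1-2\alpha)n+8\alpha z$.*

An algorithm may move centers from one site to another, so we charge each site for nearby centers. We pad every output with duplicates to a list $C=(c_1,\dots,c_k)$. Let $\mathrm{cost}_i(C)$ be the cost of the points of site $i$, and define its *score*
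$$S_i(C)=\min\Big\{\Lambda,\ \mathrm{cost}_i(C)+\lambda\sum_{l=1}^k\max\{0,1-2|c_l-i|\}\Big\}.$$

**Lemma 4** *There is a randomized algorithm $\mathcal A'$ with time $T+O(n)$ such that, for all small $\xi$, its output on a random configuration satisfies $\mathbb E\big[\frac1n\sum_iS_i\big]\le(1-\beta)b-p\kappa/2$.*

### 4.2 QUIET SITES

Fix one tree of $\mathcal A'$. For a given configuration, every test is a polynomial in $\xi$. Hence all small $\xi$ lead to the same leaf, which we call the leaf *reached* by the configuration.

Let $Z$ be the set of indices of open sites. The *frame* of a configuration consists of $\sigma$, $Z$, and the values of $\pi$ outside $Z$. Given a frame, we substitute $x_v=\pi(v)\pm\theta$ for $v\notin Z$, with the prescribed signs. All polynomials then lie in $\mathbb R[\theta,x_Z]$ and do not depend on $\pi|_Z$.

For nonzero $f\in\mathbb R[\theta,x_Z]$ and $q\in\mathbb R^Z$, expand $f(\theta,q+u)$ in the monomials $\theta^{e_0}\prod_v u_v^{e_v}$. The *initial term* is the term whose exponent vector is lexicographically least, comparing $e_0$ first and then the $e_v$ in increasing order of $v$. An index $v$ is *active* for $f$ at $q$ if $e_v>0$ in the initial term. Unless stated otherwise, $q=\pi|_Z$.

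Under (1), $f$ is asymptotic to its initial term. In particular, a quotient of two of our polynomials tends to $0$ if its order in $\theta$ is positive, and to $\pm\infty$ if that order is negative.

Let $f^\flat\in\mathbb R[x_Z]$ be the lowest nonzero coefficient of $f$ as a polynomial in $\theta$. For an open site $i$ with indices $v,v'$, let $L_i=\{x_Z:x_v=x_{v'}=i\}$. We use three observations.

- **(F1)** Initial terms multiply. So an index is active for a product exactly when it is active for some factor.
- **(F2)** If neither $v$ nor $v'$ is active for $f$, then closing site $i$ with either sign preserves the initial term. Indeed, substituting $u_v=-s\theta$ and $u_{v'}=s\theta$ raises the exponent of $\theta$ in every term that it changes.
- **(F3)** If $f^\flat$ vanishes on $L_i$, then $v$ or $v'$ is active for $f$. Indeed, every term of $f^\flat(q+u)$ then contains $u_v$ or $u_{v'}$.

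The next lemma is a variant of the leading-term bounds of Grigoriev & Karpinski (1997) and Grigoriev (1999). We include a proof.

**Lemma 5** *Let $f\in\mathbb R[\theta,x_Z]$ be nonzero and computed by a division-free program of length $s$. Let $S\subset\mathbb R$ be finite and $t\ge1$. At most $2^{O(s+|Z|)}|S|^{|Z|-t}$ points $q\in S^Z$ have $t$ or more active indices.*

Lemma 5 controls the tests. We must also control the outputs $c_l=N_l/D_l$, without knowing which site each one serves. Fix a frame, and a leaf reached by some configuration with this frame. Let $j_l$ be the order of $D_l$ in $\theta$.

Call $l$ *bounded* if $\theta^{j_l}$ divides $N_l$. In that case, let $n_l$ and $d_l$ be the coefficients of $\theta^{j_l}$ in $N_l$ and $D_l$, and put $r_l=n_l/d_l\in\mathbb R(x_Z)$. We define the *anchor* $a_l$ as follows. If $r_l$ is constant, then $a_l=r_l$. Otherwise $a_l=x_{v(l)}$, where $v(l)$ is the least index on which $r_l$ depends. Put $E_l=N_l-a_lD_l$.

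Let $F$ be the product of the nonzero polynomials among the tests on the path and all $N_l$, $D_l$, $E_l$. It depends only on the frame and the leaf, and it has a program of length $O(T+n)$.

An open site $i$ with indices $v,v'$ is *quiet* if the following hold at the leaf reached.

- **(Q1)** Neither $v$ nor $v'$ is active for $F$.
- **(Q2)** Every bounded $l$ for which $n_l-i\,d_l$ vanishes on $L_i$ has $r_l\in\{i,x_v,x_{v'}\}$.

Informally, (Q1) says that the branching ignores the site, and (Q2) says that every center at the site moves rigidly with one of its three clusters.

**Lemma 6** *For each tree of $\mathcal A'$, the expected number of open sites that are not quiet in a random configuration is $O((T+n)/\log n)$.*

**Lemma 7** *Let site $i$ be open and quiet. Let $S^*$ be the limit inferior of its score as $\xi\to0$. Let $S^+$ and $S^-$ be the same quantities after changing only $\sigma_i$ to $+1$ and to $-1$. Then*
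$$\beta S^*+(1-\beta)\frac{S^++S^-}2\ge(1-\beta)b.$$

By Lemmas 4 and 7, $\Omega(n)$ open sites fail to be quiet in expectation. Lemma 6 then gives our main result.

**Theorem 3** *Fix $\alpha\in(0,1/2)$, $\epsilon>0$ and $p\in(0,1]$. Every randomized algebraic computation tree that achieves ratio $1/(1-2\alpha)-\epsilon$ with probability at least $p$ on all valid instances has depth $\Omega(m\log m)$. This holds already for $d=1$, $k=3n$ and $m=\Theta(n)$, with no bound on the aspect ratio. The hidden constants depend only on $\alpha,\epsilon,p$.*

## 5 THE REDUCTION FROM THE LIGHT BULB PROBLEM

In the *light bulb problem* with correlation $\rho$ (L. Valiant, 1988), we are given two lists of $n$ uniformly random vectors in $\{\pm1/\sqrt D\}^D$. We take $D=\lceil\log n\rceil^2$. The vectors are independent except for one planted pair, one from each list, whose coordinates agree independently with probability $(1+\rho)/2$. The task is to find this pair.

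Subquadratic algorithms are known (G. Valiant, 2015; Karppa et al., 2018; Alman & Zhang, 2023). To our knowledge, none runs in time $n^{1+o(1)}$ for any fixed $\rho<1$.

The idea of the reduction is to turn each vector into a predicted cluster, so that the clusters of correlated vectors exchange points in the optimal solution. Given $\eta\in(0,1]$, we choose positive rational constants in the order $\nu$, then $\tau$ and $1-\rho$, then $\zeta$. Each is sufficiently small in terms of $\eta$ and the earlier ones. Let $\alpha\le\zeta^2/100$ be positive and rational. Masses are as before, and costs are in units of $M$.

We add $\lceil n/\nu\rceil$ freshly generated planted pairs and shuffle each list. Call the resulting vectors $g_1,\dots,g_k$. The members of a planted pair are *partners* and are called *matched*. At least $(1-\nu)k$ vectors are matched. By Hoeffding's inequality, with probability $1-o(1)$ all partners have inner product $\rho+o(1)$ and all other pairs have inner product $o(1)$. We assume this event below.

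Let $t_v\in\{\pm1/\sqrt\ell\}^\ell$ encode $v\in[k]$ in a code that corrects a constant fraction of errors in polynomial time (Justesen, 1972). Here $\ell=O(\log n)$, padded to a perfect square. Let $f_0,\dots,f_3$ be the standard basis of $\mathbb R^4$. Given signs $r_v\in\{\pm1\}$, put
$$(\mu_v,e_v)=\begin{cases}(10f_0+\nu r_vf_1,\ \ f_3+2\nu r_vf_2)&\text{for $v$ in the first list,}\\(10f_0+\nu r_vf_2,\ \ f_3-2\nu r_vf_1)&\text{for $v$ in the second list.}\end{cases}$$
The predicted cluster $P_v$ has mass $1-2\alpha$ at its *core* $z_v=(g_v\otimes\mu_v,\ \tau t_v)$, and mass $\alpha$ at each of $z_v\pm(g_v\otimes e_v,0)$. Thus $m=O(n)$ and $d=O(\log^2n)$, and all coordinates are rationals with $O(\log n)$ bits. For partners $v,v'$ with $v$ in the first list, define $s_v=-r_vr_{v'}$ and $s_{v'}=r_vr_{v'}$.

**Lemma 8** *For every choice of signs $r$, the promise holds. From any solution of ratio $1+(2-\eta)\alpha$, one can compute in time $n\,\mathrm{polylog}\,n$ numbers $y_v\in[-1,1]$ such that the average of $y_vs_v$ over matched $v$ is at least $\eta/8$.*

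Choosing the signs from a Hadamard code and list decoding then recovers the partners.

**Theorem 4** *For every $\eta>0$ there are $\alpha_0>0$ and $\rho\in(0,1)$ with the following property. Suppose that, for some fixed $\alpha\in(0,\alpha_0]$, a randomized word RAM algorithm achieves ratio $1+(2-\eta)\alpha$ with constant probability in time $m^{1+o(1)}\mathrm{poly}(d)$. Then the light bulb problem with correlation $\rho$ and dimension $\lceil\log n\rceil^2$ can be solved with positive constant probability in time $n^{1+o(1)}$.*

## 6 CONCLUSION

In randomized algebraic computation trees, $1/(1-2\alpha)$ is the best constant ratio for learning-augmented $k$-means in time $O(md)$. Every improvement costs as much as sorting. Two questions remain. Does Theorem 3 hold for polynomially bounded aspect ratio? Can Theorem 4 be sharpened to the exact ratio $1/(1-2\alpha)$ for every $\alpha\in(0,1/2)$?

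## A APPENDIX

### A.1 MISSING PROOFS IN SECTION 3

**Proof of Lemma 2.** The cost is a sum over coordinates, so it suffices to treat one coordinate. Translate it so that $\hat c_i=0$. Write $P^*=P_i^*$ and $Q=P_i\cap P^*$. Let $y_1\le\dots\le y_N$ be the values in $P_i$, and put $t=\lfloor\alpha N\rfloor$ and $t'=N-|Q|\le t$. We have $\sum_{j=t+1}^{N-t}y_j=0$, and hence $y_j\le0$ for $j\le t$.

The $j$-th smallest value in $Q$ is at most $y_{j+t'}$. So, after removing the $t$ largest values of $Q$, the rest sum to at most $\sum_{j=t'+1}^{N-t}y_j\le0$. It follows that $\sum_{y\in P^*}y$ is at most the sum of some $t+R$ values of $P^*$, where $R=|P^*\setminus Q|\le\alpha|P^*|$. Since $t\le\alpha|Q|/(1-\alpha)$,
$$t+R\le\frac{\alpha|P^*|+(1-2\alpha)R}{1-\alpha}\le2\alpha|P^*|.$$
By Cauchy–Schwarz and the symmetric argument, $\big(\sum_{y\in P^*}y\big)^2\le2\alpha|P^*|\,\delta^2(P^*,0)$. Lemma 1 now gives $\delta^2(P^*,0)\le\delta^2(P^*,\overline{P^*})+2\alpha\,\delta^2(P^*,0)$. $\square$

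**Proof of Theorem 2.** Sort the points and compute the cost $U$ of Algorithm 1, so that $(1-2\alpha)U\le\mathrm{OPT}\le U$. We may assume $U>0$.

The $\lambda$-*value* of a partition into intervals is its cost plus $\lambda$ times its number of parts. On sorted input, a partition with the minimum $\lambda$-value $V(\lambda)$ can be found in time $O(m)$ (Grønlund et al., 2017, Theorem 6). For $\lambda=0$ the singletons are a minimizer, and for $\lambda=2U$ every minimizer has at most $k$ parts.

After $O(\log m)$ bisection steps, we have $\lambda_1<\lambda_2\le\lambda_1+\epsilon(1-2\alpha)U/m$ and corresponding minimizers with $k_1\ge k\ge k_2$ parts. Their $\lambda_2$-values sum to at most $2V(\lambda_2)+\epsilon\,\mathrm{OPT}$.

Suppose that $k_1>k>k_2$. Let their breakpoints be $0=a_0<\dots<a_{k_1}=m$ and $0=b_0<\dots<b_{k_2}=m$, and put $h=k-k_2$. The largest $j<k_2$ with $b_j\le a_{j+h}$ satisfies $a_{j+h+1}\le b_{j+1}$. Exchange the tails of the two sequences after $a_{j+h}$ and $b_j$. One resulting partition has $k$ parts. By the Monge inequality for interval costs (Grønlund et al., 2017, Theorem 2), the sum of the two values does not increase.

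So in all cases one of the two partitions has exactly $k$ parts, and the other has value at least $V(\lambda_2)$. The first therefore costs at most $V(\lambda_2)+\epsilon\,\mathrm{OPT}-\lambda_2k\le(1+\epsilon)\mathrm{OPT}$. $\square$

### A.2 MISSING PROOFS IN SECTION 4

**Proof of Lemma 3.** Use local coordinates $(x-i)/\theta$ at site $i$. A closed site with sign $s$ has mass $1-2\alpha$ at $0$, mass $2\alpha$ at $s$, mass $H+\alpha$ at $-s$, and mass $H$ at $s+9/4$. Call the last two points *heavy*. They are at distance at least $1/4$ from each other, at least $1$ from $0$, and at least $2$ from $s$.

The *intended* partition uses the clusters $\{0,s\}$, $\{-s\}$ and $\{s+9/4\}$ at a closed site, with cost $2\alpha(1-2\alpha)$. At an open site it uses the predicted clusters, with costs $2\alpha$, $0$ and at most $81\alpha/16$. This gives the stated cost bound.

The intended partition satisfies the promise. At a closed site, $A_i$ and its intended cluster both have mass $1$ and share mass $1-\alpha$. For each of the other two clusters, the shared mass is $H\ge(1-\alpha)(H+\alpha)$.

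It remains to prove that this partition is uniquely optimal. Let a *group* be a closed site, or one predicted cluster of an open site. Distinct groups are at distance $\gg\theta$, so for small $\xi$ no optimal center serves two groups. The intended partition uses all $3n$ centers. It therefore suffices to show that, in each group, it uniquely minimizes the cost plus $\lambda q$, where $q$ is the number of centers used.

For a group at an open site, this holds because one center already gives cost less than $\lambda$.

At a closed site, the intended value is $2\alpha(1-2\alpha)+3\lambda<b$. If a heavy point has no center within $\gamma$, the cost is at least $H\gamma^2\ge\Lambda>b$. Otherwise, two distinct centers lie within $\gamma$ of the two heavy points, and there are three cases.

- If $q\ge4$, the value is at least $4\lambda>b$.
- If $q=2$, the cost is at least $(1-2\alpha)(1-\gamma)^2+2\alpha(2-\gamma)^2\ge0.81(1+6\alpha)$. This exceeds $2\alpha(1-2\alpha)+\lambda$, because $4\alpha^2-3.14\alpha+0.81$ has no real root.
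- If $q=3$, serving the point $0$ from one of those two centers costs at least $(1-2\alpha)(1-\gamma)^2>2\alpha(1-2\alpha)$. Serving $s$ from one of them costs more than $2\alpha$. So in a solution no worse than the intended one, the third center serves both $0$ and $s$, at cost at least $2\alpha(1-2\alpha)$. The heavy points must then have cost $0$, which gives the intended partition. $\square$

**Proof of Lemma 4.** Write $\overline S=\frac1n\sum_iS_i$. Every $c\in\mathbb R$ satisfies $\sum_i\max\{0,1-2|c-i|\}\le1$. So, by Lemma 3, a successful output $C$ of $\mathcal A$ has
$$\overline S(C)\le\Big(\frac1{1-2\alpha}-\epsilon\Big)\frac{\mathrm{OPT}}n+3\lambda\le b-\kappa+b'z/n.$$
Let $C_0$ consist of the points $i\in[n]$ and the point of mass $H$ in each $B_v$ and $J_v$. Its score is at most $b$ at a closed site and at most $b+b'$ at an open site. Hence $\overline S(C_0)\le b+b'z/n$.

The algorithm $\mathcal A'$ runs $\mathcal A$ and samples $h$ sites independently, where $h$ is a constant with $2\Lambda/\sqrt h\le p\kappa/4$. It returns whichever of $C$ and $C_0$ has the smaller average score on the sample.

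One score takes $O(n)$ operations. The value $\theta$ is a difference of two input coordinates, one scan finds the $O(1)$ points within $1/2$ of $i$, and each of these is compared with all centers. On inputs of any other form, this step is cut off after $O(n)$ operations.

Each sample average has expected absolute error at most $\Lambda/\sqrt h$. Therefore the expected average score of the output is at most
$$b-p\kappa+b'\beta+p\kappa/4=(1-\beta)b-p\kappa/2.\qquad\square$$

**Proof of Lemma 5.** Fix a set $I\subseteq Z$ of size $t$, and fix the coordinates of $q$ outside $I$. There are at most $2^{|Z|}|S|^{|Z|-t}$ such choices. Let $\mathcal Q$ be the set of $q_I\in S^I$ for which every index in $I$ is active. We show that $|\mathcal Q|\le2^{O(s+t)}$.

Use (1) with $K>\deg f$. Let $f_\xi\in\mathbb R[x_I]$ be obtained from $f$ by substituting the value of $\theta$, and $x_v=q_v+u_v$ for $v\notin I$. Consider the system
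$$u_v\,\frac{\partial f_\xi}{\partial x_v}=f_\xi\qquad(v\in I).\tag{2}$$
This system does not depend on $q_I$.

Take $q_I\in\mathcal Q$, and let $e_v\ge1$, for $v\in I$, be the exponents in its initial term. Substitute $x_v=q_v+u_vy_v$ for $v\in I$, and divide $f_\xi$ by the value of the initial term. The resulting polynomial $g_\xi(y)$ converges coefficientwise to $y^e=\prod_{v\in I}y_v^{e_v}$, and (2) becomes $\partial g_\xi/\partial y_v-g_\xi=0$.

The limiting equations are $y^e(e_v/y_v-1)=0$. They have the solution $y=e$, at which the Jacobian is diagonal and nonsingular. By the implicit function theorem, for small $\xi$ the system (2) has a nonsingular solution that tends to $q_I$. Thus, for small $\xi$, it has at least $|\mathcal Q|$ isolated complex solutions.

By the Baur–Strassen theorem, a program of length $O(s+t)$ computes both sides of (2). Introduce one variable and one equation of degree at most $2$ for each of its steps. The new variables are polynomials in $x_I$, so isolated solutions remain isolated. Bézout's inequality gives $|\mathcal Q|\le2^{O(s+t)}$. $\square$

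**Proof of Lemma 6.** Fix a frame with $z$ open sites. We first extend $F$ to a polynomial that also detects failures of (Q2).

Let $R$ be a uniformly random subset of $Z$, independent of $\pi|_Z$. For a leaf, consider the bounded $l$ with $r_l$ nonconstant and $v(l)\in R$. Choose $w\in\mathbb R^Z$, supported on $R$, such that $r_l(x+w)\ne r_l(x)$ as rational functions for all these $l$. This is possible because $r_l$ depends on $x_{v(l)}$, so each $l$ excludes only a proper algebraic subset of $\mathbb R^R$. For these $l$, put
$$G_l=N_l(\theta,x+w)\,D_l(\theta,x)-N_l(\theta,x)\,D_l(\theta,x+w).$$
By the choice of $w$, this polynomial is nonzero, and
$$G_l^\flat=n_l(x+w)\,d_l(x)-n_l(x)\,d_l(x+w).$$
Let $F_R=F\prod_lG_l$. It depends only on the frame, the leaf and $R$. It has a program of length $O(T+n)$, since one additional run of the path, on $x+w$, supplies all the shifted values.

*Claim: if an open site $i$ is not quiet, then with probability at least $1/8$ over $R$, one of its indices $v,v'$ is active for $F_R$ at the leaf reached.*

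If (Q1) fails, this follows from (F1). So suppose that (Q1) holds and that $l$ violates (Q2). By (F3) applied to $D_l$, the polynomial $d_l$ does not vanish identically on $L_i$. Hence $r_l$ is nonconstant, since otherwise it would equal $i$.

Suppose that $v(l)\in\{v,v'\}$. Then $n_l-x_{v(l)}d_l$ is nonzero, equals $E_l^\flat$, and vanishes on $L_i$. By (F3), this contradicts (Q1).

So $v(l)\notin\{v,v'\}$, and with probability $1/8$ we have $v(l)\in R$ and $v,v'\notin R$. In that case translation by $w$ preserves $L_i$. Since $n_l=i\,d_l$ on $L_i$, the polynomial $G_l^\flat$ vanishes on $L_i$. Now (F3) proves the claim.

By the claim, the expected number of open sites that are not quiet is at most $8$ times the expected number of indices active for $F_R$. If $z<\sqrt n$, there are at most $2\sqrt n$ such indices.

Otherwise, fix $R$ and let $S$ be the set of open sites. The point $\pi|_Z$ is uniform among $(z!)^2\ge(z/e)^{2z}$ points of $S^Z$, and $|Z|=2z$. The tree has $2^{O(T+n)}$ leaves. By Lemma 5 and a union bound over the leaves,
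$$\Pr[\text{at least $t$ indices are active}]\le2^{O(T+n)}z^{-t}.$$
This is at most $1/n$ for some $t=O((T+n)/\log n)$. The expected number of active indices is then at most $t+2$. Averaging over $R$ and over the frames completes the proof. $\square$

**Proof of Lemma 7.** Let $v$ and $v'$ be the indices of the site. Each test on the path is either the zero polynomial or, by (Q1) and (F2), keeps its initial term when the site is closed. So the three configurations reach the same leaf. Call $l$ *local* if it is bounded and $n_l-i\,d_l$ vanishes on $L_i$.

*Centers that are not local.* These are at distance $\gg\theta$ from the points of the site in all three configurations. If $l$ is not bounded, then by (F2) the quotient $N_l/D_l$ has negative order in $\theta$ in all three, so $|c_l|\to\infty$.

If $l$ is bounded but not local, take $a\in\{i,x_v,x_{v'}\}$. The polynomial $n_l-a\,d_l$ does not vanish identically on $L_i$. So $N_l-aD_l$ has order $j_l$ in all three configurations, and by (F2) so does $D_l$. Hence $|c_l-a|/\theta\to\infty$.

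*Local centers.* By (Q2), a local center has $a_l=r_l\in\{i,x_v,x_{v'}\}$. Thus $c_l-a_l=E_l/D_l$ is zero or has positive order in $\theta$. By (F2), this holds in all three configurations, and the offset $(c_l-a_l)/\theta$ has the same limit in $[-\infty,\infty]$ in all three. In particular, $c_l\to i$.

If there are at least four local centers, then $S^\pm\ge\min\{\Lambda,4\lambda\}\ge b$, and we are done. If $S^*=\Lambda$, then $\beta S^*=b$, and we are done again. So assume that there are at most three local centers and that $S^*<\Lambda$.

In the open configuration, the differences between $i$, $x_v$ and $x_{v'}$ have order $0$ in $\theta$. So a local center is at distance $\gg\theta$ from the two clusters that do not correspond to its anchor. Since $S^*<\Lambda$, each of the three anchors has exactly one local center. The limiting offsets $o_A,o_B,o_J$ are finite, and $H\gamma^2\ge\Lambda$ gives $|o_B|\le\gamma$ and $|o_J-9/4|\le\gamma$.

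Now close the site with sign $s$. In local coordinates the three centers tend to $o_A$, $-s+o_B$ and $s+o_J$. The last two are at squared distance more than $2$ from the mass $2\alpha$ at $s$. Since $\Lambda\ge3\lambda+4\alpha$, we get
$$S^s\ge3\lambda+2\alpha\min\{(o_A-s)^2,2\}.$$
The minima for $s=+1$ and $s=-1$ sum to at least $2$, because $(o_A-1)^2+(o_A+1)^2\ge2$. Hence $(S^++S^-)/2\ge3\lambda+2\alpha=b$. $\square$

**Proof of Theorem 3.** Fix a tree of $\mathcal A'$ and a site $i$. Condition on $\pi$ and on all states except $\sigma_i$. Scores are nonnegative, so Lemma 7 gives
$$\mathbb E\big[\liminf_{\xi\to0}S_i\big]\ge(1-\beta)b\cdot\Pr[i\text{ is quiet}\mid\sigma_i=*]\ge(1-\beta)b-\frac b\beta\Pr[i\text{ is open and not quiet}].$$
Average over $i$ and over the trees, and apply Lemma 6. By Fatou's lemma and Lemma 4,
$$(1-\beta)b-O\Big(\frac{T+n}{n\log n}\Big)\le\liminf_{\xi\to0}\mathbb E\Big[\frac1n\sum_iS_i\Big]\le(1-\beta)b-\frac{p\kappa}2 .$$
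Therefore $T=\Omega(n\log n)=\Omega(m\log m)$. $\square$

### A.3 MISSING PROOFS IN SECTION 5

**Proof of Lemma 8.** A *component* is the union of the clusters of two partners, or the cluster of an unmatched vector. Points in different components are at distance at least $10$.

*The nearest cores.* Let $v,v'$ be partners and $\sigma\in\{\pm1\}$. The point $z_v+\sigma(g_v\otimes e_v,0)$ has squared distance $1+4\nu^2$ from $z_v$. Its squared distance from $z_{v'}$ is, up to an error $O(\tau^2+1-\rho)$,
$$\|\mu_v+\sigma e_v-\mu_{v'}\|^2=1+6\nu^2+4\nu^2\sigma s_v.$$
Up to the same error, $\|z_v-z_{v'}\|^2=2\nu^2$. By the choice of constants, every input point is nearer to one core than to all other cores by more than $2\zeta$.

Let $P_v^*$ consist of the points nearest to $z_v$, and let $c_v^*$ be its mean. If $v$ is unmatched, then $P_v^*=P_v$. If $v$ is matched, then $P_v^*$ consists of $z_v$ and the points of $P_v$ and $P_{v'}$ with $\sigma=s_v$. In both cases, $P_v^*$ has mass $1$, shares mass at least $1-\alpha$ with $P_v$, and has cost $\Phi_v\le2\alpha(1+4\nu^2)\le3\alpha$.

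*Optimality.* Let $C$ be any set of at most $k$ centers. Suppose that $q$ cores have no center within $\zeta$. To every other core $z_v$, assign a center $c_v$ within $\zeta$. These centers are distinct, so at most $q$ centers are unassigned.

Call a component, and each of its vectors, *intact* if all its cores have assigned centers and no unassigned center is within distance $3$ of it. At most $2q$ components, and hence at most $4q$ vectors, are not intact. In an intact component, $c_v$ serves exactly $P_v^*$. Each of the $q$ cores without a center costs at least $(1-2\alpha)\zeta^2\ge16\alpha$. By Lemma 1,
$$\delta^2(P,C)-\sum_v\Phi_v\ \ge\sum_{v\text{ intact}}\|c_v-c_v^*\|^2+\alpha\cdot\#\{v\text{ not intact}\}.\tag{3}$$
So $(P_v^*)$ is the optimal partition, and the promise holds.

*Computing $y_v$.* For each center $c$, decode the signs of its last $\ell$ coordinates. If $\|c-z_v\|\le\zeta$, then at most a $\zeta^2/\tau^2$ fraction of these signs differ from those of $t_v$, so the decoder returns $v$. We thus find all pairs $(c,v)$ with $\|c-z_v\|\le\zeta$ in time $n\,\mathrm{polylog}\,n$.

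For each $v$, take one such center $c$, and let $y_v$ be $\langle c-z_v,(g_v\otimes f_3,0)\rangle/(2\alpha)$, clipped to $[-1,1]$. If there is no such center, set $y_v=0$. For matched $v$, the same formula applied to $c_v^*$ gives $y_v^*=s_v(1+\langle g_v,g_{v'}\rangle)/2$.

For intact $v$, we have $4\alpha^2(y_v-y_v^*)^2\le\|c_v-c_v^*\|^2$. For every other $v$, the left side is at most $16\alpha^2\le\alpha$. If $C$ has ratio $1+(2-\eta)\alpha$, then (3) gives
$$\sum_{v\text{ matched}}(y_v-y_v^*)^2\le\frac{(2-\eta)\alpha\cdot2\alpha(1+4\nu^2)k}{4\alpha^2}=(1-\eta/2)(1+4\nu^2)k.$$
On the other hand, for large $n$,
$$(y_v-y_v^*)^2\ge(y_v-s_v)^2-4|y_v^*-s_v|\ge1-2y_vs_v-3(1-\rho).$$
At least $(1-\nu)k$ vectors are matched. So the average of $y_vs_v$ is at least $\eta/4-O(\nu+1-\rho)\ge\eta/8$. $\square$

**Proof of Theorem 4.** We may assume $\eta\le1$. By halving $\eta$ and decreasing $\alpha$ slightly, we may also assume that $\alpha$ is rational. Take $\rho$ as in Section 5, and let $\alpha_0=\zeta^2/100$.

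For given signs $r$, run the algorithm $\lceil\log^2n\rceil$ times and apply the procedure of Lemma 8 to each output. Estimate the average of $y_vs_v$ in each run from $\lceil\log^2n\rceil$ random vectors, whose partners are found by scanning. Keep the run with the best estimate. With probability $1-n^{-\omega(1)}$, its true average is at least $\eta/10$.

Identify $[k]$ with a subset of $\mathbb F_2^{j}$, where $j=\lceil\log_2k\rceil$. For $w\in\mathbb F_2^j$, let $y_v(w)$ be the result for the signs $r_v=(-1)^{\langle w,v\rangle}$. For the analysis, fix the coins for all $w$ in advance. With probability $1-o(1)$, the bound $\eta/10$ holds for every $w$.

For partners $v,v'$ we have $s_v=\pm(-1)^{\langle w,v\oplus v'\rangle}$, where the sign depends only on the list containing $v$. Averaging over $w$ shows that, for at least an $\eta/20$ fraction of the matched $v$, the Fourier coefficient of $y_v(\cdot)$ at $v\oplus v'$ has absolute value at least $\eta/20$.

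We use the algorithm of Goldreich & Levin (1989) in its standard nonadaptive form. For a constant threshold and a function $\mathbb F_2^j\to[-1,1]$, it makes $\mathrm{poly}(j)$ nonadaptive queries and runs in time $\mathrm{poly}(j)$. It outputs a list that contains, with probability at least $1/2$, any given index whose Fourier coefficient reaches the threshold in absolute value.

Run this algorithm for every $v$ with the same queries, and check each candidate partner with one inner product. This takes $\mathrm{polylog}\,n$ clustering calls and total time $n^{1+o(1)}$. In expectation it finds a constant fraction of all planted pairs.

The planted pairs are independent and identically distributed, and the procedure sees only the shuffled lists. So every planted pair is found with the same probability. In particular, the original pair is found with positive constant probability. $\square$
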